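# Budget Condensation in Nonparametric Interaction Selection with Independent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Wu (2022) select main effects and interactions by minimizing the training error of local constant backfitting over inverse bandwidths that sum to a budget $\tau$. We ask how the global minimizer divides this budget. We assume a fixed number of independent predictors, smooth components with nonvanishing boundary slopes, an inequality linking the kernel to the design, and a budget below $n^{1/4}$ by more than any power of $\log n$. The shares then approach the solutions of an explicit variational problem, which has a phase transition at $\tau\asymp n^{1/5}$. In an additive model, no interaction is selected below an exact threshold, and spurious interactions hold a positive fraction of the budget above it. For the Gaussian kernel and anchor densities at least one, the budget condenses when $\tau/n^{1/5}\to\infty$. One pair takes almost all of it, and the selected interactions are the true ones together with this pair. The pair consists of the two predictors with the highest densities at their anchors; the regression function only breaks ties. Thus selection consistency can fail inside the published range of budgets. The BIC, however, recovers the interactions under the same general assumptions.

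*Key words and phrases:* Backfitting, boundary bias, local constant smoothing, phase transition, variable selection.

## 1. Introduction

A kernel smoother with an infinite bandwidth ignores its predictor, so bandwidth choice can serve as variable selection. We study this idea in the two-way interaction model

$$Y=f(\mathbf X)+\epsilon,\qquad f(\mathbf x)=\alpha+\sum_{j=1}^d m_j(x_j)+\sum_{j<k}m_{jk}(x_j,x_k),\tag{1.1}$$

where $\mathbf X\in[0,1]^d$ and $d\ge2$. The components are identified by anchors $a_j\in(0,1)$: a component vanishes whenever one of its arguments equals its anchor. Write $\mathcal M=\{j:m_j\ne0\}$ and $\mathcal I=\{(j,k):m_{jk}\neq0\}$.

Several methods remove predictors through large bandwidths. Hall, Li and Racine (2007) showed that cross-validation smooths out irrelevant regressors, and Lafferty and Wasserman (2008) developed a greedy rule. Wu and Stefanski (2015) constrained the sum of the inverse bandwidths in additive models, and White, Stefanski and Wu (2017) did so in the fully nonparametric model. Dong and Wu (2022) let univariate and bivariate smoothers share one such budget $\tau$, and stated selection consistency for (1.1) when $\tau\to\infty$ and $\tau^4/n\to0$.

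As far as we know, the theory of these budgets says only which bandwidths tend to zero and which to infinity. We ask how the budget is divided. The answer comes from two competing effects. Spreading the budget over the true terms reduces the squared boundary bias, which has order $\tau^{-3}$. A bivariate smoother with inverse bandwidth $\mu$ also reduces the training error by fitting noise, by an amount of order $\mu^2/n$. This gain is convex in $\mu$, so it rewards concentration. The two effects balance at $\tau\asymp n^{1/5}$.

We make this precise for independent predictors, under Conditions 1–5 below. We find the limiting shares, and show that a spurious interaction receives either nothing or a fixed fraction of the budget. For additive truths we find the exact budget at which this first happens. For the Gaussian kernel and anchor densities at least one, we show that a single pair eventually takes almost everything, and we identify it. We call this condensation, after the analogous effect in mass transport models (Evans and Hanney (2005)).

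The technical conditions of Dong and Wu's theorem are in a supplement that we have not seen. What we show is that its consistency conclusion is false under our conditions. These allow independent uniform predictors, as in their toy example, with linear components and Gaussian errors.

The closest technical precedent is the expansion of the residual sum of squares for additive smooth backfitting by Mammen and Park (2005). The dominance of boundary bias for local constant smoothers is classical (Rice (1984)). Convergence of additive backfitting was studied by Buja, Hastie and Tibshirani (1989), Opsomer and Ruppert (1997) and Xia (2009). We need an expansion for overlapping anchored components that holds over all bandwidths the budget permits, including infinite ones, and that can be differentiated.

Section 2 describes the selector and our conditions. Section 3 gives the limiting shares, and Section 4 treats condensation. Section 5 covers tuning and two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

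## 2. The Backfitting Selector

### 2.1. Backfitting algorithm

A *term* $s$ is a singleton or a pair of indices, and $\mathcal A=\mathcal M\cup\mathcal I$ is the set of true terms. Each term has an inverse bandwidth $\lambda_s\ge0$. Let $\hat S_s$ be the local constant smoother with weights $\prod_{j\in s}K\{\lambda_s(X_{ij}-x_j)\}$, and let $\hat S_\emptyset$ be the sample mean.

Let $\mathcal F$ be the space of continuous functions of the form (1.1). For $g\in\mathcal F$, let $\Pi_sg$ be its anchored component indexed by $s$, with $\Pi_\emptyset g=g(\mathbf a)$. One sweep of Algorithm 1 of Dong and Wu (2022) visits the pairs, then the singletons, then $\emptyset$. At each $s$ it updates the fitted function by

$$g\leftarrow(I-\Pi_s)g+\hat S_s\{Y-(I-\Pi_s)g\}.\tag{2.1}$$

Their recentering steps move pieces between components without changing $g$.

Let $\hat f_\lambda$ be the limit, and put $L_n(\lambda)=n^{-1}\sum_i\{Y_i-\hat f_\lambda(\mathbf X_i)\}^2$. Let $\Delta$ be the unit simplex indexed by the terms. Throughout, $\hat\lambda$ is any global minimizer of $L_n$ over $\tau\Delta$. The selected sets $\hat{\mathcal M}$ and $\hat{\mathcal I}$ consist of the singletons and pairs with $\hat\lambda_s>0$.

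### 2.2. Bias and overfitting functionals

Let $p_j$ be the density of $X_j$. Put $q_j=1/p_j(a_j)$, $R=\int K^2$ and $K_t(x)=tK(tx)$. On the half-line $x\geq0$, define

$$\chi(x)=\frac{\int_x^\infty vK(v)\,dv}{\int_{-\infty}^xK(v)\,dv},\qquad \chi_t(x)=\frac{\chi(tx)}t,\qquad \mathsf T_tg(x)=\frac{\int_0^\infty K_t(x-u)g(u)\,du}{\int_0^\infty K_t(x-u)\,du},$$

with $\chi_\infty=0$ and $\mathsf T_0=0$. The function $\chi_t$ is the boundary bias of the smoother for a linear function. Let $c_0=\int_0^\infty\chi^2$.

For $z\in\{0,1\}$, let $\dot m_{jk}(z,x_k)$ be the derivative in $x_j$, at $x_j=z$, of the interaction between $j$ and $k$. Put $\delta_{jk}(z)=E\,\dot m_{jk}(z,X_k)$ and

$$\beta_j=c_0\sum_zp_j(z)m_j'(z)^2,\qquad \beta_{jk}=c_0\sum_z\big\{p_j(z)\operatorname{var}\dot m_{jk}(z,X_k)+p_k(z)\operatorname{var}\dot m_{kj}(z,X_j)\big\}.$$

The *bias functional* is

$$F(\theta)=\sum_{s\in\mathcal I}\frac{\beta_s}{\theta_s^3}+\sum_{j}\sum_zp_j(z)\Big\|m_j'(z)\chi_{\theta_j}+(I-\mathsf T_{\theta_j})\sum_{k\ne j}\delta_{jk}(z)\chi_{\theta_{jk}}\Big\|^2_{L^2(0,\infty)}.\tag{2.2}$$

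Summands with a zero coefficient are omitted, and $F=\infty$ if $\theta_s=0$ for some $s\in\mathcal A$. If all $\delta_{jk}(z)$ vanish, then $F=\sum_{s\in\mathcal A}\beta_s\theta_s^{-3}$.

The *overfitting functional* is

$$Q(\theta)=R^2\sum_{j<k:\,\theta_{jk}>0}\theta_{jk}^2\big\{\kappa_{jk}+q_k\psi(\theta_j/\theta_{jk})+q_j\psi(\theta_k/\theta_{jk})\big\},\tag{2.3}$$

where

$$\kappa_{jk}=\frac{2K(0)^2}{R^2}-1-q_j-q_k,\qquad \psi(t)=1-\frac1R\int(K-K_t*K)^2 .$$

The functionals $F$ and $Q$ are homogeneous of degrees $-3$ and $2$, and $Q$ does not involve $f$.

### 2.3. Conditions

**Condition 1.** The data are i.i.d. and $d$ is fixed. The $X_j$ are independent, with positive $C^1$ densities on $[0,1]$. The error is independent of $\mathbf X$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

**Condition 2.** $K$ is a symmetric unimodal $C^3$ density, and $|K^{(i)}(x)|\le Ce^{-|x|}$ for $i\le3$.

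**Condition 3.** The components are fixed and $C^2$, $\mathcal A\ne\emptyset$, and $\beta_s>0$ for every $s\in\mathcal A$.

**Condition 4.** $\kappa_{jk}>0$ for all pairs.

**Condition 5.** $1\le\tau\le\bar\tau_n$, where $\bar\tau_n\to\infty$ and $\bar\tau_n^4(\log n)^c/n\to0$ for every $c$.

Condition 3 holds for nonzero linear and bilinear components. If all $p_j(a_j)\ge1$, then Conditions 2 and 4 hold for the Gaussian kernel and for $K\propto(1-x^2)_+^4$. Interior anchors with $p_j(a_j)\ge1$ always exist.

Convolutions of symmetric unimodal densities are symmetric unimodal. Hence $(K_t*K_t*K*K)(0)\le(K_t*K*K)(0)$, which gives $0\le\psi\le1$. By Condition 4, $Q\geq0$, with strict inequality exactly when some pair has positive weight.

## 3. Division of the Budget

Put $b=\min\{\tau,(n/\tau)^{1/4}\}$. The first result says that spurious interactions cannot enter gradually.

**Theorem 1.** *Under Conditions 1–5, there are $c,\tau_0>0$ such that the following hold with probability tending to one. The algorithm converges for all $\lambda\geq0$ with $1\le\sum_s\lambda_s\le\bar\tau_n$. Simultaneously for all $\tau\in[\tau_0,\bar\tau_n]$:*

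*(a) $\hat\lambda_s\ge cb$ for every $s\in\mathcal A$;*

*(b) every pair $s\notin\mathcal I$ has either $\hat\lambda_s=0$ or $\hat\lambda_s\ge c\max(\tau,n/\tau^4)$;*

*(c) $\hat\lambda_j=0$ if $j\notin\mathcal M$ and $j$ belongs to no selected pair.*

For $\rho<\infty$, let $\Theta_\rho$ be the set of minimizers of $F-\rho Q$ on $\Delta$. Let $\Theta_\infty$ be the set of maximizers of $Q$ on $\Delta$.

**Theorem 2.** *Under Conditions 1–5, if $\tau\to\infty$ and $\sigma^2\tau^5/n\to\rho\in[0,\infty]$, then $\operatorname{dist}(\hat\lambda/\tau,\Theta_\rho)\to0$ in probability. If $\rho=0$, then $P(\hat{\mathcal I}=\mathcal I)\to1$.*

For $\rho=\infty$, the limiting set does not depend on the regression function. For an additive truth, the transition occurs at an exact point.

**Corollary 1.** *In Theorem 2, suppose $\mathcal I=\emptyset$. Put*

$$F^*=\Big(\sum_{j\in\mathcal M}\beta_j^{1/4}\Big)^4,\qquad\rho^*=\inf_{\theta\in\Delta:\,Q(\theta)>0}\frac{F(\theta)-F^*}{Q(\theta)}.$$

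*Then $0<\rho^*<\infty$. If $\rho<\rho^*$, then $P(\hat{\mathcal M}=\mathcal M,\hat{\mathcal I}=\emptyset)\to1$. If $\rho>\rho^*$, then with probability tending to one some spurious pair has $\hat\lambda_s\ge c\tau$.*

For instance, with $\tau=n^{2/9}$ we have $\tau^4/n\to0$, and yet a spurious interaction is selected with probability tending to one. Thresholding $\hat\lambda$ at a constant does not remove it.

## 4. Condensation

For the standard Gaussian kernel, $R^2=1/(4\pi)$, $\kappa_{jk}=3-q_j-q_k$, and

$$\psi(t)=\frac{2\sqrt2\,t}{\sqrt{1+2t^2}}-\frac t{\sqrt{1+t^2}}\le\gamma t,\qquad\gamma=\psi'(0)=2\sqrt2-1.\tag{4.1}$$

Since $\gamma<2$, moving budget from a pair to one of its own main effects does not increase the noise fit.

Let $\kappa^*=\max\kappa_{jk}$, and let $\mathcal E$ be the set of pairs that attain it. These are the pairs of predictors with the two largest values of $p_j(a_j)$. For $e=(j,k)$, define

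$$H_e=\min_{\theta_s\ge0,\ s\ne e}\Big\{F(\theta)\big|_{\theta_e=\infty}+2\kappa^*\sum_{s\ne e}\theta_s-\gamma(q_k\theta_j+q_j\theta_k)\Big\}.$$

Let $\hat e$ be the pair with the largest $\hat\lambda_s$.

**Theorem 3.** *Assume Conditions 1–5, with the Gaussian kernel and $p_j(a_j)\ge1$ for all $j$. If $\tau^5/n\to\infty$, then with probability tending to one:*

*(a) $\hat\lambda_{\hat e}/\tau\ge1-C(n/\tau^5)^{1/4}$;*

*(b) $\hat{\mathcal I}=\mathcal I\cup\{\hat e\}$;*

*(c) $\hat e\in\mathcal E$, and $\hat e$ minimizes $H_e$ over $\mathcal E$.*

If $\mathcal E$ is a single pair, that pair is reported as an interaction for every $f$ satisfying Condition 3. With uniform predictors all pairs tie, and (c) can be made explicit. Put $\omega_s=\beta_s^{1/4}$, which is zero for $s\notin\mathcal A$.

**Corollary 2.** *In Theorem 3, suppose that the predictors are uniform and all $\delta_{jk}(z)$ vanish. With probability tending to one, $\hat e$ maximizes*

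$$\omega_{jk}+\gamma_1(\omega_j+\omega_k),\qquad\gamma_1=1-(3/2-\sqrt2)^{3/4}\approx0.841.\tag{4.2}$$

Thus two strong main effects can attract the budget to an interaction that does not exist.

## 5. Tuning and Two Examples

### 5.1. Tuning

Let $\mathrm{df}$ be the degrees of freedom in Section 4.2 of Dong and Wu (2022), recalled in (A.17). Put $\mathrm{BIC}(\tau)=n\log L_n(\hat\lambda)+\mathrm{df}\cdot\log n$.

**Theorem 4.** *Assume Conditions 1–5 with $\bar\tau_n\ge n^{1/5}$. Choose $\tau$ by minimizing the BIC over the powers of two in $[1,\bar\tau_n]$. Then $P(\hat{\mathcal I}=\mathcal I)\to1$. Under strong heredity, that is, if $(j,k)\in\mathcal I$ implies $j,k\in\mathcal M$, we also have $P(\hat{\mathcal M}=\mathcal M)\to1$.*

### 5.2. Examples

Both examples use uniform predictors and the Gaussian kernel.

**Example 1** (A spurious pair beats a true one). Take $a_j=1/2$ and $z_j=x_j-1/2$, and let

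$$f=2z_1+2z_2+z_3+z_4+z_3z_4 .$$

Strong heredity holds and all $\delta_{jk}(z)$ vanish. We have $\beta_1=\beta_2=8c_0$, $\beta_3=\beta_4=2c_0$ and $\beta_{34}=c_0/3$. In units of $(2c_0)^{1/4}$, the score (4.2) is $2.38$ for $(1,2)$, $2.32$ for $(3,4)$, and at most $2.04$ for other pairs. When $\tau^5/n\to\infty$, almost the whole budget therefore goes to the nonexistent interaction $(1,2)$.

In the toy example of Dong and Wu (2022), rescaled to the unit cube, the score is largest at $(1,2)$, which is a true pair there. Condensation then leaves $\hat{\mathcal I}$ correct.

**Example 2** (A spurious main effect below the transition). Take $d=N+1$, $a_1=1/2$ and $a_k=1/4$ for $k\ge2$, and let

$$f=(x_1-1/2)\sum_{k=2}^{N+1}(x_k-1/4).$$

Here $\mathcal M=\emptyset$. Nevertheless, for a sufficiently large fixed $N$, the share $\hat\lambda_1/\tau$ is bounded away from zero in probability whenever $\tau\to\infty$ and $\tau^5/n\to0$. The null main effect is selected because it removes bias created by anchoring the interactions. So Theorem 1(c) cannot be extended to all null main effects.

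## 6. Discussion

The transition arises because the bivariate smoothers draw on a budget that is linear in the inverse bandwidth, while their capacity to fit noise is quadratic in it. A purely additive selector has no term corresponding to $Q$. The results suggest caution with interactions that enter the solution path by a jump, or that dominate it for large $\tau$.

Independence is used in an essential way: it makes the population algorithm converge in one sweep. We do not treat dependent predictors, growing $d$, or true components with $\beta_s=0$. The theorems concern global minimizers, which coordinate descent need not find. Corollary 1 leaves open the case $\rho=\rho^*$.

## Appendix: Proofs

### A.1. Notation and kernel bounds

Constants $c,C>0$ do not depend on $n$ or $\lambda$. For a vector $\lambda\geq0$ with $\tau=\sum_s\lambda_s\ge1$, put

$$\ell_s=1+\lambda_s,\quad\partial_s=\frac{\partial}{\partial\lambda_s},\quad D_s=\ell_s\partial_s,\quad h=\max_{s\in\mathcal A}\ell_s^{-1},\quad\nu=\frac{\tau}{\sqrt n}.$$

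Note that $h\ge1/(2\tau)$ and $b^{-4}=\max(\tau^{-4},\tau/n)$. Let $P$ be the law of $\mathbf X$, $P_n$ the empirical measure, and $\|\cdot\|_q$ the norm of $L^q(P)$.

Call a term *idle at $\lambda$* in either of two cases:

- it is a pair outside $\mathcal I$;
- it is a singleton $j\notin\mathcal M$ with $\lambda_{jk}=0$ and $m_{jk}=0$ for all $k$.

Let $T_{j,\mu}$ be the operator with kernel

$$t_{j,\mu}(x,u)=K\{\mu(x-u)\}\Big/\int_0^1K\{\mu(x-v)\}p_j(v)\,dv$$

with respect to $p_j(u)\,du$. Write $\ell=1+\mu$ and $D=\ell\,\partial/\partial\mu$. The denominator has order $1/\ell$. Hence, with $\partial$ denoting a derivative in $x$ or $u$,

$$|D^i\partial^{i'}t_{j,\mu}(x,u)|\le C\ell^{1+i'}e^{-\ell|x-u|/2},\qquad i+i'\le3.\tag{A.1}$$

Thus the $D^iT_{j,\mu}$ have bounded row and column integrals, and are bounded on every $L^q$. Since $p_j$ is Lipschitz, for $\mu\ge1$,

$$t_{j,\mu}(x,u)p_j(u)=\frac{K_\mu(x-u)}{\int_0^1K_\mu(x-v)\,dv}+O(e^{-\mu|x-u|/2}).\tag{A.2}$$

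The same holds with $p_j(x)$ in place of $p_j(u)$. The denominator in (A.2) is bounded below and equals $1-O(e^{-\mu\bar x})$, where $\bar x=\min(x,1-x)$.

Put $k_s(\mathbf x,\mathbf u)=\prod_{j\in s}t_{j,\lambda_s}(x_j,u_j)$ and $k_\emptyset=1$. Let $\bar k_s=\prod_{j\in s}\ell_se^{-\ell_s|x_j-u_j|/2}$ be its envelope. For a signed measure $y$, let $S_sy=\int k_s(\cdot,\mathbf u)\,y(d\mathbf u)$. We identify a function $g$ with the measure $g\,dP$.

### A.2. The population algorithm

Put $V_s=(I-S_s)(I-\Pi_s)$, so that the population version of (2.1) is $g\mapsto V_sg+S_sy$. Let $E_j$ integrate out $x_j$ against $p_j$, and put $\bar E_j=I-E_j$. Put $N_kg=E_kg-g|_{x_k=a_k}$.

**Lemma 1.** *From any starting point in $\mathcal F$, one population sweep gives*

$$Ay=y([0,1]^d)+\sum_{j<k}\bar E_j\bar E_kS_{jk}y+\sum_j\bar E_j\Big\{S_jy+(I-S_j)\sum_{k\ne j}N_kS_{jk}y\Big\}.\tag{A.3}$$

*In particular, the product of the $V_s$ over a sweep is zero on $\mathcal F$.*

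*Proof.* Let $s$ be a pair. By independence, $S_s$ maps every other component to a function of at most one coordinate. Hence $\Pi_sS_s(I-\Pi_s)=0$, and step $s$ sets the anchored component to $g_s=\Pi_sS_sy$. Later steps do not change it.

We have $\bar E_j\bar E_kg_{jk}=\bar E_j\bar E_kS_{jk}y$, and $E_kg_{jk}$ equals $N_kS_{jk}y$ up to a constant. At step $j$, the mean-zero main effect of $(I-\Pi_j)g$ in $x_j$ is $\bar E_j\sum_kE_kg_{jk}$. The step applies $I-S_j$ to it and adds $S_jy$, up to constants. The last step sets the mean. ∎

Put $r=f-Af$ and $L(\lambda)=\|r\|_2^2$.

**Lemma 2.** *(a) The functions $r$, $D_sr$ and $D_sD_tr$ have sup norm $O(h)$ and $L^1$ norm $O(h^2)$. If $s$ is idle, then $\partial_sr=0$.*

*(b) $L=F(\lambda)+O(h^4)$ when $h\le1/2$.*

*(c) $ch^3\le L\le Ch^3$.*

*Proof.* Since $E_km_{jk}=N_km_{jk}$, (A.3) gives the orthogonal decomposition

$$r=\sum_{j<k}\bar E_j\bar E_k(I-S_{jk})m_{jk}+\sum_j\bar E_j(I-S_j)\Big\{m_j+\sum_{k\ne j}N_k(I-S_{jk})m_{jk}\Big\}.\tag{A.4}$$

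(a) The claim about idle terms is visible in (A.4). For fixed $x$, $D^it_{j,\mu}(x,u)$ is even in $u-x$. A Taylor expansion and (A.1) therefore give

$$|D_s^i(I-S_s)m_s|\le C\ell_s^{-2}+C\ell_s^{-1}\sum_{j\in s}e^{-\ell_s\bar x_j/4},\qquad i\le2.\tag{A.5}$$

The right side has sup norm $O(\ell_s^{-1})$ and $L^1$ norm $O(\ell_s^{-2})$. This remains true after setting $x_k=a_k$, because the anchors are interior. The other operators in (A.4), and their $D$-derivatives, are bounded on $L^1$ and $L^\infty$. This proves (a) and the upper bound in (c).

(b) By (A.2) and a Taylor expansion, uniformly in $\mathbf x$ and for $s\in\mathcal A$,

$$(S_s-I)m_s=\sum_{j\in s}\sum_z(-1)^z\frac{\partial m_s}{\partial x_j}\Big|_{x_j=z}\chi_{\lambda_s}(|x_j-z|)+O(\lambda_s^{-2}).$$

We used $x\chi_\mu(x)\le C\mu^{-2}$ to move the derivative to the boundary. Also $\int\chi_\mu=O(\mu^{-2})$ and $\dot m_{jk}(z,a_k)=0$. Hence

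$$N_k(S_{jk}-I)m_{jk}=\sum_z(-1)^z\delta_{jk}(z)\chi_{\lambda_{jk}}(|x_j-z|)+O(h^2).$$

For every $\lambda_j\ge0$, the Lebesgue kernels of $T_{j,\lambda_j}$ and $\mathsf T_{\lambda_j}$ differ by $O(1)$ on $[0,1]\times[0,1/2]$. This follows from (A.2) if $\lambda_j\geq1$, and otherwise both kernels are bounded. Moreover $\chi_\mu=O(\mu^{-2})$ on $[1/2,\infty)$. So replacing $T_{j,\lambda_j}\chi_\mu$ by $\mathsf T_{\lambda_j}\chi_\mu$ costs $O(\mu^{-2})$ uniformly. The other endpoint is symmetric.

Each resulting boundary profile $g$ is either $\chi_\mu$ or $\mathsf T_{\lambda_j}\chi_\mu$, with $\mu\ge c/h$. It satisfies $\int g\le Ch^2$ and $xg(x)\le Ch^2$. For the second bound, write $x\le|x-u|+u$ inside the integral defining $\mathsf T_{\lambda_j}$.

Consequently, each of the following changes $L$ by $O(h^4)$:

- dropping the uniform $O(h^2)$ remainders and the means of the profiles;
- dropping products of profiles attached to different sides of the cube;
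- replacing $p_j(x)$ by $p_j(z)$, and extending the integrals to the half-line.

What remains is (2.2).

(c) For $s\in\mathcal A$, put $\bar E_s=\prod_{j\in s}\bar E_j$ and $L_s=\|\bar E_s(I-S_s)m_s\|_2^2$. The calculation in (b) gives $L_s\sim\beta_s\lambda_s^{-3}$ as $\lambda_s\to\infty$.

The continuous function $L_s$ never vanishes. Otherwise $\bar E_sS_s=\bar E_sS_s\bar E_s$ would give $\bar E_sm_s=\bar E_sS_s^Nm_s$ for all $N$. The right side tends to zero, because some power of the Markov operator $T_{j,\lambda_s}$ has a kernel bounded below. Then $m_s$ would be constant, or additive if $s$ is a pair, and hence zero by anchoring.

Thus $L_s\ge c\ell_s^{-3}$. For true pairs, $L\ge L_s$ by (A.4). By (A.5), $\|N_k(I-S_{jk})m_{jk}\|_2^2\le C\ell_{jk}^{-3}\le CL$ for these pairs. The triangle inequality in (A.4) then gives $L_j\le CL$ for $j\in\mathcal M$. ∎

Parts (b) and (c) and homogeneity show that $F(\theta)\asymp(\min_{s\in\mathcal A}\theta_s)^{-3}$. Also $\|\mathsf T_tg\|_{L^2}\le C\sqrt t\,\|g\|_{L^1}$. Hence $F$ is continuous with values in $[0,\infty]$, including at $\theta_e=\infty$ for a pair $e$.

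Let $A(\mathbf x,\mathbf u)$ be the kernel of $A$, and put

$$G(\lambda)=2\int A(\mathbf x,\mathbf x)\,dP-\iint A^2\,dP\,dP.$$

**Lemma 3.** *(a) $G=Q(\lambda)+O(\tau)$.*

*(b) $|\partial_sG|\le C\tau$ and $|D_sD_tG|\le C\tau^2$. For pairs, $|\partial_sG|\le C\ell_s$. For idle singletons, $|\partial_sG|\le C$.*

*(c) The kernels $|A|$ and $|D_sA|$ are $O(\tau^2)$, with row integrals $O(1)$ and column integrals $O(\tau)$. If $s$ is idle, then $|D_sA|\le C\ell_s^2$.*

*Proof.* Let $t^\circ_{j,\mu}$ be the kernel of $\bar E_jT_{j,\mu}$. Let $w_{jk}$ be the kernel of $\bar E_j(I-T_{j,\lambda_j})T_{j,\lambda_{jk}}$. Put $v_{jk}(u)=E\,t_{k,\lambda_{jk}}(X_k,u)-t_{k,\lambda_{jk}}(a_k,u)$. By (A.3),

$$A(\mathbf x,\mathbf u)=1+\sum_s\prod_{j\in s}t^\circ_{j,\lambda_s}(x_j,u_j)+\sum_j\sum_{k\ne j}w_{jk}(x_j,u_j)v_{jk}(u_k).\tag{A.6}$$

Part (c) follows from (A.1), since $v_{jk}=0$ when $\lambda_{jk}=0$.

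Every factor in (A.6) has mean zero in each of its arguments. So the summands are orthogonal in $L^2(P\times P)$, and the last group integrates to zero on the diagonal. Writing tr for the diagonal integral,

$$G=1+\sum_s\Big\{2\prod_{j\in s}\operatorname{tr}t^\circ_{j,\lambda_s}-\prod_{j\in s}\|t^\circ_{j,\lambda_s}\|_2^2\Big\}-\sum_j\sum_{k\ne j}\|w_{jk}\|_2^2\|v_{jk}\|_2^2.\tag{A.7}$$

Consider a product of operators $T_{j,\mu_i}$, their adjoints, or their $D$-derivatives. Its trace is $O(1+\min_i\mu_i)$: bound the flattest kernel by its supremum and integrate out the others. Inserting a factor $\bar E_j$ changes such a trace by $O(1)$. Also $\|v_{jk}\|_2^2$ and its $D$-derivatives are $O(\ell_{jk})$. Differentiating (A.7) now gives (b).

For (a), we claim that if $U_i$ is $T_{j,\mu_i}$ or its adjoint and $N\le4$, then

$$\operatorname{tr}(U_1\cdots U_N)=(K_{\mu_1}*\cdots*K_{\mu_N})(0)+O(1).$$

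If some $\mu_i\le1$, both sides are $O(1)$. Otherwise, replace the $U_i$ one at a time by convolution on the circle with the periodization of $K_{\mu_i}$. By (A.2), the Lebesgue kernels differ by at most $C(1+\mu_ie^{-\mu_i\bar x/2})$, uniformly in $u$. This bound has integral $O(1)$ in $x$, so each replacement changes the trace by $O(1)$. The periodic trace is the sum of the convolution over the integers. By unimodality, the nonzero integers contribute at most one. This proves the claim.

With $\mu=\lambda_{jk}$, and up to errors $O(1)$, we obtain

$$\operatorname{tr}t^\circ_{j,\mu}=K(0)\mu,\qquad\|t^\circ_{j,\mu}\|_2^2=R\mu,\qquad\|w_{jk}\|_2^2=R\mu\{1-\psi(\lambda_j/\mu)\}.$$

Directly from (A.2), $\|v_{jk}\|_2^2=Rq_k\mu+O(1)$. Substitution in (A.7) gives (a). ∎

### A.3. The sample algorithm

Write $U\prec W$ if, for some $c$, with probability tending to one $|U|\le(\log n)^cW$ simultaneously for all $\lambda$ with $1\le\tau\le\bar\tau_n$ and all spatial arguments.

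We use three standard bounds. For deterministic $\phi$, Bernstein's inequality gives

$$(P_n-P)\phi\prec\|\phi\|_2/\sqrt n+\|\phi\|_\infty/n.$$

For a vector $v$ and a matrix $U$ that depend only on the design,

$$v^T\boldsymbol\epsilon\prec|v|,\qquad\boldsymbol\epsilon^TU\boldsymbol\epsilon-\sigma^2\operatorname{tr}U\prec\|U\|_F.$$

The last is the Hanson–Wright inequality (Rudelson and Vershynin (2013)): the deviation is at most $Ct\|U\|_F$ with probability at least $1-2e^{-t}$, for $t\ge1$.

All families below have finitely many parameters. On the design events established along the way, their Lipschitz constants are polynomial in $n$. The final bounds are at least a fixed negative power of $n$. A union bound over a polynomially fine net therefore gives the required uniformity.

Put $\xi=n^{-1}\sum_i\epsilon_i\delta_{\mathbf X_i}$ and $\|g\|_*=\|g\|_\infty+\tau^{-1}\operatorname{Lip}(g)$. We will need

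$$\sup\{|\xi(g)|:g\in\mathcal F,\ \|g\|_*\le1\}\prec\nu.\tag{A.8}$$

It suffices to treat functions of two coordinates. A dyadic square of side $2^{-i}\ge n^{-1/2}$ has $\xi$-mass $\prec2^{-i}/\sqrt n$. So the absolute masses at that level sum to $\prec2^i/\sqrt n$. Approximate $g$ by step functions, starting at the level with $2^i\asymp\tau$. The increments have size $O(\tau2^{-i})$, so each of the $O(\log n)$ levels contributes $\prec\nu$. The final remainder is at most $C\nu\,n^{-1}\sum_i|\epsilon_i|$. This proves (A.8).

**Lemma 4.** *With probability tending to one, the algorithm converges for all $\lambda$ with $1\le\tau\le\bar\tau_n$, and*

$$\hat f_\lambda=Af+A\xi+W_1+W_2.$$

*Here $W_1,W_2\in\mathcal F$, $W_1$ depends only on the design, and*

$$\|W_1\|_\infty+\|D_sW_1\|_\infty\prec\nu h,\qquad\|W_2\|_*+\|D_sW_2\|_*\prec\nu^2.$$

*Proof.* Put $\hat p_s(\mathbf x)=P_nk_s(\mathbf x,\cdot)$. By Bernstein's inequality, $\hat p_s-1\prec\nu$. The same holds after applying $D_s$, $\tau^{-1}\nabla_{\mathbf x}$, or both. Also $P_n\bar k_s(\mathbf x,\cdot)\le C$ uniformly, with probability tending to one. Thus $\hat S_s$ and $D_s\hat S_s$ are bounded from $\|\cdot\|_\infty$ to $\|\cdot\|_*$.

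*Convergence.* Put $\hat V_s=(I-\hat S_s)(I-\Pi_s)$, and let $\hat M$ be their product over a sweep. We have $\Pi_s\hat V_s=-\Pi_s\hat S_s(I-\Pi_s)$, and later steps leave this component unchanged. Every component of $\hat Mg$ is therefore a component of a smoother output. Hence $\hat M$ is bounded from $\|\cdot\|_\infty$ to $\|\cdot\|_*$.

Split each axis into $J=\lceil\bar\tau_n\log n\rceil$ equal intervals. Since $J^4\log n/n\to0$, all cells in at most four coordinates have $P_n/P=1+o_p(1)$, uniformly. Let $\|g\|_*\le1$. The function $k_s(\mathbf x,\cdot)\Pi_tg$ depends on at most four coordinates, and its oscillation on a cell is at most $C\bar k_s(\mathbf x,\cdot)/\log n$. It follows that $\hat S_s-S_s$ has norm $o_p(1)$ from $(\mathcal F,\|\cdot\|_*)$ to $\|\cdot\|_\infty$, uniformly in $\lambda$.

Telescope $\hat M$ against the population product, which is zero, keeping the population factors on the right. This shows that $\hat M$ also has norm $o_p(1)$ between these spaces. So $\hat M^2$ has norm $o_p(1)$ in the sup norm, and the algorithm converges.

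The inverse $(I-\hat M)^{-1}$ is bounded in the sup norm. It equals $I+\hat M(I-\hat M)^{-1}$, so it is also bounded in $\|\cdot\|_*$. Its derivative $(I-\hat M)^{-1}(D_s\hat M)(I-\hat M)^{-1}$ is bounded in both norms.

*Linearization.* Number the steps $1,\dots,N$. For $y=f+\xi$, let $g_0=Ay$ and $g_i=V_ig_{i-1}+S_iy$, so that $g_N=g_0$. Subtracting the population recursion from the sample recursion gives

$$\hat f_\lambda-Ay=(I-\hat M)^{-1}\sum_i\hat V_N\cdots\hat V_{i+1}e_i,\qquad e_i=\hat S_iY-S_iy-(\hat S_i-S_i)(I-\Pi_i)g_{i-1}.$$

Let $W_1$ and $W_2$ be the parts due to signal and noise. It suffices to prove their bounds for the corresponding parts of $e_i$. We use the identity

$$(\hat S_i-S_i)\phi(\mathbf x)=\frac{(P_n-P)[k_i(\mathbf x,\cdot)\{\phi-S_i\phi(\mathbf x)\}]}{\hat p_i(\mathbf x)}.\tag{A.9}$$

*Signal.* Take $y=f$, and let $m_i=\Pi_if$. Then $g_i-f=V_i(g_{i-1}-f)-(I-S_i)m_i$. The product of the $V_i$ vanishes, so (A.5) shows that $g_i-f$ and $D_sg_i$ are uniformly $O(h)$.

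Now $e_i=(\hat S_i-S_i)\phi$, with $\phi=m_i+(I-\Pi_i)(f-g_{i-1})$. The function in square brackets in (A.9), and its $D_s$-derivative, have $L^2$ norm $O(\tau h)$ and sup norm $O(\tau^2h)$. Hence $e_i$ and $D_se_i$ are $\prec\nu h$.

*Noise.* Take $y=\xi$. The first part of $e_i$ is $(1/\hat p_i-1)S_i\xi$. It is $\prec\nu^2$, as are its derivatives under $D_s$, $\tau^{-1}\nabla_{\mathbf x}$, or both.

For the second part, write $(I-\Pi_i)g_{i-1}=\int\varphi(\cdot,\mathbf u)\,\xi(d\mathbf u)$. The deterministic kernel $\varphi$ is a finite sum of terms $Uk_t(\cdot,\mathbf u)$, where $U$ and $D_sU$ are bounded in the sup norm. So $|\varphi|\le C\tau^2$. Testing against signs gives $P_n|\varphi(\mathbf x,\cdot)|\le C$, and hence $P_n\varphi^2(\mathbf x,\cdot)\le C\tau^2$.

By (A.9) and Bernstein's inequality,

$$|(\hat S_i-S_i)\{\varphi(\cdot,\mathbf u)\}(\mathbf x)|^2\prec\nu^2P\{\bar k_i(\mathbf x,\cdot)\varphi^2(\cdot,\mathbf u)\}+\tau^8/n^2.$$

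This is uniform in $\mathbf u$, so we may average it over $\mathbf u=\mathbf X_1,\dots,\mathbf X_n$. The average is $\prec\tau^4/n$. Conditionally on the design, the second part of $e_i$ is linear in the errors, and is therefore $\prec\tau^2/n=\nu^2$.

Applying $D_s$ or $\tau^{-1}\nabla_{\mathbf x}$ replaces $k_i$ by functions bounded by $C\bar k_i$, and may replace $\varphi$ by $D_s\varphi$. The same bounds hold for these. ∎

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. Define $Z$ by

$$L_n(\lambda)=\|\boldsymbol\epsilon\|_n^2+L(\lambda)-\sigma^2G(\lambda)/n+Z(\lambda).\tag{A.10}$$

**Lemma 5.** *There is a sequence $\eta_n\to0$ such that, with probability tending to one, for all $\lambda$ with $1\le\tau\le\bar\tau_n$,*

$$|Z|+\max_s|D_sZ|\le\eta_n(h^3+b^{-3}),\qquad|\partial_sZ|\le\eta_n(h^4+b^{-4})\quad\text{for idle }s.$$

*Proof.* Let $\mathbf A$ be the matrix with entries $A(\mathbf X_i,\mathbf X_l)/n$. By Lemma 3(c) and Bernstein's inequality, $\mathbf A$ and $D_s\mathbf A$ have absolute row sums $O(1)$ and column sums $O(\tau)$. Hence their operator norms are $O(\sqrt\tau)$ and their Frobenius norms are $O(\tau)$.

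Similarly, $P_n|r|\prec h^2$ and $\|A\xi\|_\infty\prec\nu$, and the same bounds hold for the $D_s$-derivatives. For idle $s$, we have $\|D_s\mathbf A\|_F\le C\ell_s$ and $\|D_sA\xi\|_\infty\prec\ell_s/\sqrt n$.

The residual vector is $(I-\mathbf A)\boldsymbol\epsilon+r-W_1-W_2$. We first bound the terms of its squared norm that involve $W_1$ or $W_2$. Conditioning on the design for the first bound, and using (A.8) for the second,

$$\langle(I-\mathbf A)\boldsymbol\epsilon,W_1\rangle_n\prec\sqrt{\tau/n}\,\nu h,\qquad\langle(I-\mathbf A)\boldsymbol\epsilon,W_2\rangle_n\prec\nu^3.$$

Also,

$$|\langle r,W_1+W_2\rangle_n|+\|W_1+W_2\|_n^2\prec\nu h^3+\nu^2h^2+\nu^4.$$

The rest of the squared norm is

$$\|\boldsymbol\epsilon\|_n^2+P_nr^2+2\langle(I-\mathbf A)\boldsymbol\epsilon,r\rangle_n-n^{-1}\boldsymbol\epsilon^T(2\mathbf A-\mathbf A^T\mathbf A)\boldsymbol\epsilon.$$

Here $P_nr^2-L\prec h^2/\sqrt n$. Apply Bernstein's inequality to $A(\mathbf x,\mathbf x)$, and to $A^2$ in one argument at a time. This gives $2\operatorname{tr}\mathbf A-\|\mathbf A\|_F^2-G\prec\tau^3/\sqrt n$, which contributes $\prec\nu^3$ to $Z$.

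All bounds so far also hold after applying $D_s$. Their total is

$$\mathcal R=\nu h^3+\nu^3+\nu^2h^2+\sqrt{\tau/n}\,\nu h+h^2/\sqrt n.$$

Two terms remain: the linear form and the centered quadratic form. Together with their $D_s$-derivatives, they are $\prec\sqrt{\tau/n}\,h^{3/2}$ and $\prec\tau^{3/2}/n$, respectively. For idle $s$ we have $D_sr=0$, and their $D_s$-derivatives are $\prec\ell_sh^2/\sqrt n$ and $\prec\ell_s\sqrt\tau/n$.

Put $\zeta=\bar\tau_n^2/\sqrt n+n^{-1/16}$. Use $h\ge1/(2\tau)$, $\tau/n\le b^{-4}$, $b\le\tau$ and $\tau\le n^{1/4}$. The five terms of $\mathcal R$ are then at most $C\zeta$ times $h^4$, $b^{-4}$, $h^2b^{-2}$, $hb^{-3}$ and $h^4$, respectively. Moreover,

$$\sqrt{\tau/n}\,h^{3/2}\le\zeta(h/b)^{3/2},\qquad\tau^{3/2}/n\le\zeta b^{-3},\qquad\sqrt\tau/n\le\zeta b^{-4}.$$

The last inequality follows from $b^{-4}\ge(\tau^{-4})^{1/10}(\tau/n)^{9/10}$. Finally, $\zeta(\log n)^c\to0$ for every $c$ by Condition 5. ∎

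### A.4. Proofs of the main results

We work on the event of Lemmas 4 and 5, with $n$ large. Let $\theta^\circ$ be the barycenter of $\Delta$.

**Proof of Theorem 1.** (a) Compare $\hat\lambda$ with $\lambda'=(1-b/\tau)\hat\lambda+b\theta^\circ$. We have $h(\lambda')\le C/b$. By Lemma 3(b), $|G(\lambda')-G(\hat\lambda)|/n\le C\tau b/n\le Cb^{-3}$. Thus $L_n(\hat\lambda)\le L_n(\lambda')$ and (A.10) give $c\,h(\hat\lambda)^3\le Cb^{-3}+\eta_nh(\hat\lambda)^3$. Therefore

$$h(\hat\lambda)\le C/b\qquad\text{for all }1\le\tau\le\bar\tau_n.\tag{A.11}$$

This proves (a) for large $\tau_0$.

Next let $\theta^*$ maximize $Q$ on $\Delta$, and compare $\hat\lambda$ with $(\tau-b)\theta^*+b\theta^\circ$. When $\tau^5\ge n$, we have $nb^{-3}=\tau b$. Lemmas 2, 3 and 5 then give

$$Q(\hat\lambda)\ge\tau^2Q(\theta^*)-C\tau b\qquad(\tau^5\ge n).\tag{A.12}$$

So $Q(\hat\lambda)\ge c\tau^2$ once $\tau^5/n$ exceeds a constant. In all cases $F(\hat\lambda)\ge c\tau^{-3}$ and $Q\ge0$. Since $\tau b^{-4}=\max(\tau^{-3},\tau^2/n)$, it follows that

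$$3F(\hat\lambda)+2\sigma^2Q(\hat\lambda)/n\ge c\tau b^{-4}.\tag{A.13}$$

We now bound the Lagrange multiplier. For $1\le t\le2$, put

$$\phi(t)=(L-\sigma^2G/n)(t\hat\lambda)-t^{-3}F(\hat\lambda)+t^2\sigma^2Q(\hat\lambda)/n.$$

By Lemmas 2 and 3 and (A.11), $|\phi|\le Cb^{-4}$ and $|\phi''|\le C\tau b^{-4}$. A Taylor expansion with step $\tau^{-1/2}$ gives $|\phi'(1)|\le C\sqrt\tau\,b^{-4}$. With Lemma 5 and (A.13), for large $\tau_0$,

$$\sum_s\hat\lambda_s\,\partial_sL_n(\hat\lambda)\le-c\tau b^{-4}.$$

At a minimizer on the simplex, all positive coordinates have the same partial derivative. Hence

$$\hat\lambda_s>0\quad\Longrightarrow\quad\partial_sL_n(\hat\lambda)\le-cb^{-4}.\tag{A.14}$$

(b) A pair $s\notin\mathcal I$ is idle, so $|\partial_sL_n(\hat\lambda)|\le C\ell_s/n+C\eta_nb^{-4}$. If $\hat\lambda_s>0$, then (A.14) forces

$$\ell_s\ge cnb^{-4}=c\max(\tau,n/\tau^4).$$

The maximum is at least $n^{1/5}$, so the same bound holds for $\hat\lambda_s$ with a smaller $c$.

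(c) By (a), $\mathcal I\subset\hat{\mathcal I}$, so such a $j$ is idle at $\hat\lambda$. Then $|\partial_jL_n(\hat\lambda)|\le C/n+C\eta_nb^{-4}=o(b^{-4})$. By (A.14), $\hat\lambda_j=0$. ∎

**Proof of Theorem 2.** If $\rho=\infty$, then $b/\tau\to0$, and the claim follows from (A.12).

If $\rho<\infty$, then $b\asymp\tau$. For small $c$, the compact set $\{\theta\in\Delta:\theta_s\ge c\text{ for }s\in\mathcal A\}$ contains both $\hat\lambda/\tau$ and $\Theta_\rho$. Uniformly on this set, Lemmas 2, 3 and 5 give

$$\tau^3\{L_n(\tau\theta)-\|\boldsymbol\epsilon\|_n^2\}\to F(\theta)-\rho Q(\theta).$$

The limit is continuous, so the minimizers approach $\Theta_\rho$.

If $\rho=0$, then $n/\tau^4\gg\tau$. The second alternative in Theorem 1(b) then exceeds the budget, so $\hat{\mathcal I}=\mathcal I$. ∎

**Proof of Corollary 1.** Here $F=\sum_{j\in\mathcal M}\beta_j\theta_j^{-3}$. If the pairs have total weight $t$, then $F\ge F^*(1-t)^{-3}\ge F^*(1+3t)$ and $Q\le Ct^2$. Hence $\rho^*>0$. Evaluating the ratio at $\theta^\circ$ shows that $\rho^*<\infty$. The value $F^*$ is attained at a point with $t=0$.

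If $\rho<\rho^*$, every point with $t>0$ has $F-\rho Q>F^*$. So the pairs' share tends to zero, and Theorem 1 gives exact recovery.

If $\rho>\rho^*$, every point of the compact set $\Theta_\rho$ has $t>0$. Theorem 2 completes the proof. ∎

**Proof of Theorem 3.** Write $e=\hat e$. Let $U$ and $V$ be the total weights of the pairs and of the singletons in $\hat\lambda$, so that $U+V=\tau$. By (4.1) and $q_j\le1\le\kappa^*$,

$$Q(\hat\lambda)/R^2\le\kappa^*(\hat\lambda_eU+\gamma UV)-(\kappa^*-\kappa_e)\hat\lambda_e^2.$$

Furthermore,

$$\tau^2-\hat\lambda_eU-\gamma UV=U(U-\hat\lambda_e)+(2-\gamma)UV+V^2\ge(1-\gamma/2)\,\tau(\tau-\hat\lambda_e).$$

Since $\max_\Delta Q\ge R^2\kappa^*$, (A.12) yields

$$\kappa^*(1-\gamma/2)\,\tau(\tau-\hat\lambda_e)+(\kappa^*-\kappa_e)\hat\lambda_e^2\le C\tau b.\tag{A.15}$$

As $b/\tau=(n/\tau^5)^{1/4}\to0$, this proves (a) and shows that $e\in\mathcal E$. Every other pair has weight $O(b)=o(\tau)$. So Theorem 1(a) and (b) give part (b).

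For (c), put $b_*=\{n/(R^2\sigma^2\tau)\}^{1/4}\asymp b$. For any $e=(j,k)\in\mathcal E$, write $\lambda_s=b_*\theta_s$ for $s\ne e$, and give the remaining budget to $e$. Restrict $\theta$ to a bounded set on which the coordinates in $\mathcal A\setminus\{e\}$ are bounded away from zero. By (A.11) and (A.15), such a set contains the rescaled $\hat\lambda$ when $e=\hat e$. It can be chosen to contain a minimizer in the definition of $H_e$, which exists because $2\kappa^*>\gamma$.

Uniformly on this set,

$$Q(\lambda)/R^2=\kappa^*\tau^2-\tau b_*\Big\{2\kappa^*\sum_{s\ne e}\theta_s-\gamma(q_k\theta_j+q_j\theta_k)\Big\}+O(b^2).$$

Also $b_*^3L\to F(\theta)|_{\theta_e=\infty}$, $b_*^3Z\to0$ and $b_*^3(G-Q)/n\to0$. Since $\sigma^2R^2\tau b_*/n=b_*^{-3}$, the quantity

$$b_*^3\big\{L_n(\lambda)-\|\boldsymbol\epsilon\|_n^2+\sigma^2R^2\kappa^*\tau^2/n\big\}\tag{A.16}$$

converges uniformly to the objective that defines $H_e$. The centering in (A.16) does not depend on $e\in\mathcal E$. Therefore $H_{\hat e}\le\min_{\mathcal E}H_e+o(1)$. As $\mathcal E$ is finite, (c) follows. ∎

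**Proof of Corollary 2.** Now $q_j=\kappa^*=1$, and the objective separates over the terms. The minimum of $\beta t^{-3}+pt$ over $t$ is a fixed constant times $\beta^{1/4}p^{3/4}$. The price $p$ is $2-\gamma$ for the two endpoints of $e$, and $2$ for the other terms $s\ne e$. So $H_{jk}$ is a positive multiple of

$$\sum_s\omega_s-\omega_{jk}-\{1-(1-\gamma/2)^{3/4}\}(\omega_j+\omega_k).\qquad∎$$

**Proof of Theorem 4.** The degrees of freedom are

$$\mathrm{df}=1+\sum_j(\operatorname{tr}\mathbf S_j-1)+\sum_{j<k}\big\{\operatorname{tr}(\tilde{\mathbf S}_{jk}-\tilde{\mathbf S}_{j0k}-\tilde{\mathbf S}_{jk0})+1\big\}.\tag{A.17}$$

Here $\mathbf S_j$ and $\tilde{\mathbf S}_{jk}$ are the smoother matrices. The last two matrices evaluate the bivariate smoother with $x_j$ or $x_k$ set to its anchor.

By (A.1) and the bounds on $\hat p_s$ and $P_n\bar k_s$, we have $\operatorname{tr}\tilde{\mathbf S}_{jk}\asymp\ell_{jk}^2$, and all other traces are $O(\tau)$. Thus $c\sum_{j<k}\hat\lambda_{jk}^2-C\tau\le\mathrm{df}\le C\tau^2$.

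By (A.10), (A.11) and $b^{-3}\le\tau^{-3}+\tau^2/n$,

$$c\tau^{-3}-C\tau^2/n\le L_n(\hat\lambda)-\|\boldsymbol\epsilon\|_n^2\le C(\tau^{-3}+\tau^2/n).$$

Since $\|\boldsymbol\epsilon\|_n^2\to\sigma^2$ in probability, the same bounds hold for $\log\{L_n(\hat\lambda)/\|\boldsymbol\epsilon\|_n^2\}$, with other constants.

Put $B(\tau)=\mathrm{BIC}(\tau)/n-\log\|\boldsymbol\epsilon\|_n^2$. At a grid point $\tau\asymp(n/\log n)^{1/5}$, we have $B\le C(\log n/n)^{3/5}$. For $\tau\le\tau_0$, we have $B\ge c$.

Suppose that $\tau\ge\tau_0$ and a spurious pair is selected. Theorem 1(b) gives $\mathrm{df}\ge c\max(\tau,n^{1/5})^2$, so $B\ge cn^{-3/5}\log n$. Hence the BIC chooses a budget $\tau\geq\tau_0$ with no spurious pair. Theorem 1(a) and (c) finish the proof. ∎

**Proof for Example 2.** We have $\beta_{1k}=c_0/3$, $\delta_{1k}(z)=1/4$ and $\delta_{k1}(z)=0$. In this proof, constants do not depend on $N$.

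Suppose that $\theta_1=0$. At least $N/2$ of the $\theta_{1k}$ are at most $2/N$. Since $\chi_t$ is nonnegative and decreasing in $t$,

$$F(\theta)\ge cN^2\|\chi_{2/N}\|_{L^2}^2\ge cN^5.$$

Now take $\theta_1=1/2$ and $\theta_{1k}=1/(2N)$. The first sum in (2.2) is $O(N^4)$. The function $g=N\chi_{1/(2N)}$ satisfies $|g'(x)|\le CNe^{-x/(4N)}$. Hence $|(I-\mathsf T_{1/2})g(x)|\le CNe^{-x/(4N)}$, and the second sum is $O(N^3)$.

For large $N$, every point of the compact set $\Theta_0$ therefore has $\theta_1>0$. Theorem 2 gives the claim. ∎
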